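# The Price of Verifying Good Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A player with $n$ arms must report $k$ arms whose means exceed a threshold, keeping the false discovery rate (FDR) below $\delta$ on every instance. Standard algorithms test each reported arm against the threshold, and so pay for verification $k$ times. We show that this is unnecessary. We determine the sample complexity on every instance, up to logarithmic factors and constant-factor changes in $k$ and $\delta$. It is the smaller of the known bound and a new one: the cost of screening out bad arms, plus an audit cost that does not depend on $k$. On some instances this reduces $n^2$ samples to $\widetilde O(n)$. When all arms are good, we also find the exact leading term. As $\delta\to0$, any number $k\gg1/\delta$ of discoveries costs $(1+o(1))\kappa/(e\delta)$ samples. For equal means, $\kappa$ is an explicit random-walk constant, strictly larger than the inverse Kullback–Leibler divergence.

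## 1 Introduction

Katz-Samuels and Jamieson [1] distinguish the time needed to be right from the time needed to know that one is right. They treat the search for an $\epsilon$-good arm in the first, *unverifiable*, sense. Their second problem is to find $k$ arms above a threshold under FDR control. This guarantee is *verifiable*, since it must hold on every instance. Their upper bound accordingly charges each discovery for its distance to the threshold, while their lower bound does not involve that distance. We ask whether the charge is needed: **must every discovery be verified?**

A noiseless example suggests that it need not be. Suppose one query reveals whether an item is good, and we want to report all $n$ items. Ruling out a single bad item takes $\Omega(n)$ queries. Instead, query $N$ random items and report everything if they are all good. If a fraction $\phi$ of the items is bad, the FDR is $\phi(1-\phi)^N\le 1/(eN)$. So $\lceil1/(e\delta)\rceil$ queries suffice for every $n$. This is acceptance sampling [2].

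With noisy arms, the player must first assemble a set worth auditing. It never observes whether an arm is good, and some arms are too close to the threshold to resolve. We determine when auditing helps in this setting and what it costs.

### 1.1 Multi-armed bandits

Arm $i\in[n]$ has mean $\mu_i$ and *margin* $\theta_i=\mu_i-\mu_0\in[-1,1]$ over a known threshold $\mu_0$. After subtracting $\mu_0$, its observations are independent $\mathcal N(\theta_i,1)$ variables. For the analysis, order the arms so that
$$\theta_1\ge\dots\ge\theta_m>0\ge\theta_{m+1}\ge\dots\ge\theta_n .$$
The first $m$ arms are *good* and the others are *null*.

After $t\ge0$ adaptively chosen pulls, the player reports a set $S_t$. Let $\mathrm{FDP}(S)$ be the fraction of null arms in $S$, with $\mathrm{FDP}(\emptyset)=0$. Let $\tau_k=\min\{t:|S_t|\ge k\}$. As in [1], $\mathbb E[\tau_k]$ is averaged over a uniformly random relabeling of the arms.

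**Definition 1.** An algorithm is *verifiably $\delta$-FDR* if $\mathbb E[\mathrm{FDP}(S_\tau)]\le\delta$ for every instance and every bounded stopping time $\tau$. It is *unverifiably $\delta$-FDR on $\theta$* if this holds for the relabelings of $\theta$.

Throughout, $c$ and $C$ are universal positive constants, and $\log x=\max(\ln x,1)$.

### 1.2 Revisiting identifying means above a threshold

Let
$$Z(v)=\sum_{i=1}^n\max(|\theta_i|,v)^{-2}.$$
Up to logarithms, this is the cost of finding the sign of every margin of magnitude at least $v$. Note that $Z(v)\ge n$ for $v\le1$. Verifying $k$ arms one at a time costs
$$\mathcal H_{\rm each}(k)=\min_{k\le j\le m}\frac kj\,Z(\theta_j).$$
Up to logarithms, this is the gap-dependent bound of [1, Theorem 3], reading its $\Delta_{i\vee j,0}$ as the larger of the two gaps, as its proof does.

FDR control lets the player ignore about $\delta m$ arms on each side of the threshold. With $d=\lfloor\delta m\rfloor+1$, define
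$$\mathcal H_{\rm screen}(k,\delta)=\frac km\,Z(|\theta_{m+d}|),\qquad \mathcal H_{\rm audit}(\delta)=\frac1d\,Z(\theta_{m+1-d}).$$
The screening term is $0$ if $m+d>n$, and it is $\infty$ if $\theta_{m+d}=0$.

Screening discards the clearly negative arms, so the *null* margins set its resolution. The audit resolves the *good* margins, but only for about $m/d<1/\delta$ representative arms. We show that the sample complexity is governed by
$$\mathcal H(k,\delta)=\min\big\{\mathcal H_{\rm each}(k),\ \mathcal H_{\rm screen}(k,\delta)+\mathcal H_{\rm audit}(\delta)\big\}.$$

### 1.3 Motivating examples

**Good arms near the threshold.** Let $k=m=n/2$, with good margins $\gamma=n^{-1/2}$ and null margins $-1/2$. Take $1/n\le\delta\le0.1$. Then $\mathcal H_{\rm each}\asymp n^2$, whereas $\mathcal H\asymp n/\delta$.

The quadratic cost is not an artifact of the analysis. Consider any verifiably $\delta$-FDR algorithm that, on every instance, ever reports a given null arm with probability at most $1/2$. Let $p_i=\mathbb P(i\in S_{\tau_k})$, and let $T_i$ count the pulls of arm $i$ up to $\tau_k$. Setting one good margin to zero and applying Pinsker's inequality gives $\gamma^2\,\mathbb E[T_i]/2\ge2(p_i-1/2)_+^2$. Since $\sum_{i\le m}p_i\ge0.9m$, convexity gives $\mathbb E[\tau_k]\ge0.32\,n^2$.

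This lower bound covers Benjamini–Hochberg (BH) applied to anytime $p$-values, its $e$-value version, and all procedures with family-wise error control. Our algorithm needs $\widetilde O(n/\delta)$ pulls.

**Null arms at the threshold.** If more than $64\delta m$ margins equal zero, auditing cannot help. Theorem 1 then shows that the bound of [1] is optimal for arbitrary good margins, up to logarithms and a factor of two in $k$.

**No null arms.** If every margin is $1$ and $\delta=0.05$, the algorithm of Theorem 4 reports all $n$ arms after fewer than 30 pulls on average, for every $n$. It controls the FDR on all other instances as well.

### 1.4 Related work

**Bandit multiple testing.** Jamieson and Jain [3] combined adaptive sampling with BH. The closest work to ours is [1], which extended this to $k<m$ using random brackets of arms and matched its lower bound on two-level instances with the nulls at the threshold. Xu, Wang and Ramdas [4] gave a framework based on $e$-values. These methods report an arm only when its own evidence is significant, so the quadratic lower bound above applies to them. Lin et al. [5] jointly design sampling and testing to find all non-nulls. Li and Cheung [6] give nearly tight bounds for certifying one good arm.

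**Inference about a set from a sample.** Auditing is an old idea [2]. Adaptive FDR procedures pool information to estimate the null proportion [7], and the $e$-closure principle [8] pools evidence over subsets of hypotheses. Jain and Jamieson [9] estimate the FDR of a set by sampling its members, in a model where the FDR is an average of observable labels. Lee and Valiant [10] find the optimal order of the cost of estimating the fraction of positive coins under a known gap. Their result already suggests the order $1/(\delta\gamma^2)$ for an audit. Our contribution is the characterization on every instance, with no known gap, and the exact constant.

**Techniques.** Our brackets come from [1]. Our stopped change of measure is a form of the Simulator argument [11]. For equal margins, $1/\kappa$ is Lorden's $L$-number [12]. We include a short proof of its extremal property, using a running-maximum device familiar from optimal stopping [13].

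## 2 Lower bounds

**Theorem 1.** Let $\delta\in(0,1/64)$ and $1\le k\le m$. Put $h=\mathcal H_{\rm each}(k/2)$ and $\underline h=h/\ln(2eh/k)$.

(a) Every algorithm that is unverifiably $\delta$-FDR on $\theta$ satisfies
$$\mathbb E[\tau_k]\ge c\,\min\{\underline h,\ \mathcal H_{\rm screen}(k,64\delta)\}.$$

(b) Every verifiably $\delta$-FDR algorithm satisfies
$$\mathbb E[\tau_k]\ge c\,\min\{\underline h,\ \mathcal H_{\rm screen}(k,64\delta)+\mathcal H_{\rm audit}(64\delta)\}.$$

Both parts allow the algorithm to be designed with knowledge of the multiset of margins.

To isolate the cost of verification, suppose now that all arms are good, so that the unverifiable cost is zero. Let $\nu$ be a distribution whose support is a compact subset of $(0,1]$. Write $\mathbb P_x$ for the law of the observations of one arm with margin $x$, and $\mathbb P_\nu=\int\mathbb P_x\,\nu(dx)$.

A *test* is a stopping time $\sigma\ge1$ of these observations, and an arm passes if the test stops. Define
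$$\kappa(\nu)=\inf_{\sigma}\frac{\mathbb E_\nu[\sigma]}{\mathbb P_0(\sigma=\infty)} .$$
Clearly $\kappa(\nu)\ge1$. It is finite, since one can stop when the empirical mean exceeds half the smallest point of the support.

**Theorem 2.** Let the margins be drawn independently from $\nu$. If $\delta\to0$, $k\delta\to\infty$ and $n\ge k$, then every verifiably $\delta$-FDR algorithm satisfies
$$\mathbb E[\tau_k]\ge(1-o(1))\,\frac{\kappa(\nu)}{e\delta}.$$

## 3 Algorithm

Algorithm 1 gives equal budgets to brackets of geometrically growing size. The brackets are nested and share their observations. A large bracket can afford only a coarse screen, whereas a small one resolves fine margins. Because the small bracket is a random sample of the large one, it can serve as the audit.

---

**Algorithm 1: Audited brackets.** Input $\delta$. Start with $S=\emptyset$. For epochs $r=1,2,\dots$:

1. Set $\ell=\ln(8^{r+1}/\delta)$ and $q=\lceil16\ell/\delta\rceil$. Discard earlier observations and draw a fresh uniform ordering of the arms. For $0\le b\le r$, let $A_b$ be the first $n\wedge2^b$ arms.
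2. Let $\widehat\theta_{i,s}$ be the mean of the first $s$ observations of arm $i$. At the first $s$ with $|\widehat\theta_{i,s}|>\sqrt{2\ell/s}$, *mark* the arm positive or negative according to the sign of $\widehat\theta_{i,s}$.
3. For each $b$, run stages $s=1,2,4,\dots,2^r$. In stage $s$, pull each arm of $A_b$ until it is marked or has at least $s$ observations. Abandon the bracket if its stages would require more than $2^r$ pulls in total. After each completed stage, record the *candidate*
$$K_{b,s}=\{i\in A_b:\ i\text{ is not marked negative within its first }s\text{ observations}\}.$$
Also record $[n]$ as a candidate.
4. Let $P$ be the set of arms marked positive. The *audit sample* of a candidate $K$ consists of its first $q\wedge|K|$ arms in the ordering. The candidate *passes* if at most a fraction $\delta/4$ of this sample lies outside $P$.
5. Replace the reported set $S$ by the largest of $S$, $P$ and the passing candidates.

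---

## 4 Upper Bounds

### 4.1 Upper bound on every instance

**Theorem 3.** Let $\delta\in(0,1/2]$. On every instance, Algorithm 1 satisfies
$$\mathbb P\big(\exists t:\ \mathrm{FDP}(S_t)>\delta/2\big)\le\delta/2,$$
so it is verifiably $\delta$-FDR. For every $1\le k\le m$, with $\mathcal H=\mathcal H(k,\delta/80)$,
$$\mathbb E[\tau_k]\le C\,\mathcal H\log^3(\mathcal H/\delta).$$
Both claims hold for arbitrary $1$-sub-Gaussian arms.

**Remark 1.** The algorithm knows neither $k$, nor $m$, nor any margin. By Theorem 1(a), it pays the optimal unverifiable cost plus at most $\mathcal H_{\rm audit}$, and by Theorem 1(b), no verifiable algorithm does better. Both comparisons are up to logarithms and constant-factor changes in $k$ and $\delta$. Such changes can matter where the sorted margins drop abruptly, and we have not optimized the logarithms.

### 4.2 The exact price of an audit

**Theorem 4.** Let the margins be drawn independently from $\nu$. For every $n$, $\delta\in(0,1)$ and $\eta>0$, some verifiably $\delta$-FDR algorithm satisfies
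$$\mathbb E[\tau_n]\le(\kappa(\nu)+\eta)\Big(\frac1{e\delta}+1\Big).$$
If $\nu$ is the point mass at $\gamma$, one can take $\eta=0$, and
$$\kappa=\exp\Big(2\sum_{s\ge1}\frac{\Phi(-\gamma\sqrt s/2)}{s}\Big)>\frac2{\gamma^2},$$
where $\Phi$ is the standard normal distribution function.

Thus Theorem 2 is sharp. For $\gamma=1$ we have $\kappa\approx3.57$, while the inverse divergence is $2$. Unlike Algorithm 1, this algorithm is tuned to $\nu$, although its validity does not depend on $\nu$ being correct.

Our last result shows how the familiar cost, linear in the number of arms, levels off.

**Proposition 5.** Suppose all $n$ margins equal $\gamma>0$. For $\delta\in(0,1)$, put $\lambda=\max_{1\le j\le n}\frac1j\ln\frac j{n\delta}$. The infimum of $\mathbb E[\tau_n]$ over verifiably $\delta$-FDR algorithms lies between $2n\lambda/\gamma^2$ and $2n(\lambda+2\gamma)/\gamma^2$.

The total evidence $n\lambda$ equals $n\ln(1/(n\delta))$ for $n\le1/(2\delta)$, and it never exceeds $1/(e\delta)$.

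## Appendix A. Proof of lower bounds

### A.1 Proof of Theorem 1

The idea is as follows. An algorithm that cannot afford to verify its discoveries must often report arms that it cannot distinguish from the threshold. It must therefore pay to screen out the nearby nulls. It must also notice when a few good arms are moved to the threshold, because screening then becomes impossible.

A *procedure* relabels the arms uniformly at random, makes at most $t$ pulls, and outputs a set $S$ with $|S|\in\{0,k\}$. Let $T_i$ count its pulls of arm $i$, and let $p_i=\mathbb P_\theta(i\in S)$.

Suppose $\theta$ and $\theta'$ differ only on a set $D$, by at most $\Delta$ in each coordinate. Stop observing the procedure when it produces its output or when it first requests an $s$th pull of an arm in $D$, before seeing that observation. For any event $E$ determined by then,
$$\Big(\sqrt{\mathbb P_\theta(E)}-\sqrt{\mathbb P_{\theta'}(E)}\Big)^2\le I:=\frac{\Delta^2}2\sum_{i\in D}\mathbb E_\theta[T_i\wedge(s-1)].\tag{1}$$
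Indeed, the left side is at most the squared Hellinger distance of the stopped transcripts. This is at most their KL divergence, which is at most $I$ by the chain rule [14]. In particular, $\mathbb P_\theta(E)\le2\mathbb P_{\theta'}(E)+2I$.

For $v\in(0,1]$, let $s(v)=\lceil1/(8v^2)\rceil$. Then $1/8\le v^2s(v)\le9/8$.

**Lemma 1.** If $v\in(0,1]$ and $|\theta_i|,|\theta_j|\le v$, then
$$\frac{\mathbb E_\theta[T_j\wedge s(v)]}{s(v)}\le\frac{56\,t}{Z(v)},\qquad p_j\le2p_i+\frac{616\,t}{Z(v)}.\tag{2}$$

*Proof.* **Step 1: Compare two arms.** Suppose $i\ne j$, and let $\theta'$ exchange the two arms. Write $s=s(v)$ and $x_i=\mathbb E_\theta[T_i\wedge s]$. For $u\le s$, let $E_u$ be the event that a $u$th pull of $j$ is requested before any $u$th pull of $i$. Then $\{T_j\ge u\}\subseteq E_u\cup\{T_i\ge u\}$, and symmetry gives $\mathbb P_{\theta'}(E_u)\le\mathbb P_\theta(T_i\ge u)$. Applying (1) with cutoff $u$ and $\Delta=2v$,
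$$\mathbb P_\theta(T_j\ge u)\le3\,\mathbb P_\theta(T_i\ge u)+4v^2(x_i+x_j)\mathbf 1\{u\ge2\}.$$
Sum over $u\le s$ and use $4v^2(s-1)\le1/2$. This gives $x_j\le3x_i+(x_i+x_j)/2$, so $x_j\le7x_i$. The same bound is trivial for $i=j$.

**Step 2: Compare with all arms.** For any arm $l$, put $s_l=s(\max(|\theta_l|,v))\le s$. Step 1, applied at the scale $\max(|\theta_l|,v)$, gives
$$s_l\,x_j/s\le\mathbb E_\theta[T_j\wedge s_l]\le7\,\mathbb E_\theta[T_l].$$
Summing over $l$ and using $\sum_ls_l\ge Z(v)/8$ proves the first claim.

**Step 3: Compare outputs.** Let $y=56t/Z(v)$ and $E=\{j\in S,\ T_i<s,\ T_j<s\}$. The first claim gives $p_j\le\mathbb P_\theta(E)+2y$. Symmetry gives $\mathbb P_{\theta'}(E)\le p_i$. By (1), $\mathbb P_\theta(E)\le2p_i+8v^2sy\le2p_i+9y$. Hence $p_j\le 2p_i+11y$. ∎

**Lemma 2.** Suppose that $\mathbb P_\theta(|S|=k)\ge4/5$ and $\sum_{i>m}p_i\le\delta k$, with $\delta<1/64$. Then $m>k/2$, and at least one of the following holds:

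(i) $t\ge c\,\underline h$.

(ii) For every integer $d>64\delta m$ with $m+d\le n$, we have $\theta_{m+d}\ne0$ and $t\ge c\,\frac kmZ(|\theta_{m+d}|)$.

*Proof.* The hypotheses give $\sum_{j\le m}p_j\ge3k/4$. Hence $m>k/2$ and $\sum_{k/2<j\le m}p_j\ge k/4$. Let $o$ be an arm minimizing $|\theta_o|$. Apply (2) to $j$ and $o$ with $v=\theta_j$, and sum over $j$:
$$\frac k4\le2mp_o+616\,t\sum_{k/2<j\le m}\frac1{Z(\theta_j)}.\tag{3}$$
Put $a=k/(2h)$, which is at most $1$. The definition of $h$ and the bound $Z\ge m$ give $1/Z(\theta_j)\le\min(1/m,a/j)$. The sum in (3) is therefore at most
$$\int_0^m\min(1/m,a/x)\,dx=a\ln(e/a)=\frac k{2\underline h}.$$
So either $t\ge\underline h/2464$, which is (i), or $p_o\ge k/(16m)$.

Assume the latter, and take $d$ as in (ii). Some $i\in\{m+1,\dots,m+d\}$ has $p_i\le\delta k/d<k/(64m)$. Put $w=|\theta_{m+d}|$, so that $|\theta_o|\le|\theta_i|\le w$. If $w=0$, symmetry gives $p_o=p_i$, a contradiction. Otherwise (2) gives
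$$\frac k{16m}\le\frac k{32m}+\frac{616\,t}{Z(w)},$$
which proves (ii). ∎

*Proof of Theorem 1.* **Step 1: Screening.** We may assume that $\mathbb E[\tau_k]$ is finite. Let $t=\lfloor10\,\mathbb E[\tau_k]\rfloor$. Relabel the arms at random and run the algorithm until $\tau_k\wedge t$. Output a uniform $k$-subset of $S_{\tau_k}$ if $\tau_k\le t$, and output $\emptyset$ otherwise.

By Markov's inequality, $\mathbb P_\theta(|S|=k)\ge0.9$. On any instance for whose relabelings the algorithm controls the FDR, $S$ contains at most $\delta k$ nulls in expectation. Lemma 2 with $d=\lfloor64\delta m\rfloor+1$ proves (a).

**Step 2: Auditing.** For (b), it remains to show that $t\ge c\min\{\underline h,Z(\gamma)/d\}$, where $\gamma=\theta_{m+1-d}$. Put $y=56t/Z(\gamma)$. If $dy>10^{-3}$ we are done, so suppose otherwise.

Let $\theta'$ set the margins in $D=\{m+1-d,\dots,m\}$ to zero, and let
$$E=\{|S|=k\text{ and }T_i<s(\gamma)\text{ for all }i\in D\}.$$
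By (2), $\mathbb P_\theta(E)\ge0.9-dy$, and the quantity $I$ in (1) is at most $dy$. Hence
$$\mathbb P_{\theta'}(|S|=k)\ge(\sqrt{0.899}-\sqrt{0.001})^2>4/5.$$
The algorithm is verifiable, so Lemma 2 applies to $\theta'$. This instance has $m'=m-d$ good arms, and $\theta'_{m'+d}=0$ with $d>64\delta m'$. Alternative (ii) therefore fails, and $t\ge ch'/\ln(2eh'/k)$, where $h'$ is $\mathcal H_{\rm each}(k/2)$ computed for $\theta'$.

For $j\le m'$, the value of $Z(\theta_j)$ is the same in both instances, so $h'\ge h$. Since $x/\ln(2ex/k)$ is nondecreasing for $x\ge k/2$, we get $t\ge c\underline h$. ∎

### A.2 Proof of Theorem 2

Let $Y_s$ be the sum of an arm's first $s$ observations. The likelihood ratio of $\mathbb P_0$ to $\mathbb P_\nu$ after $s$ observations is
$$\Lambda_s=\Big(\int e^{xY_s-sx^2/2}\,\nu(dx)\Big)^{-1}.$$
For $f\in(0,1/2]$, put $g(z)=-\ln(1-f+fz)$.

**Lemma 3.** There is a function $\varepsilon(f)$, depending only on $\nu$ and tending to $0$ as $f\to0$, such that every test with $\mathbb E_\nu[\sigma]<\infty$ satisfies
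$$\mathbb E_\nu[g(\Lambda_\sigma)]\le f\big(\kappa(\nu)^{-1}+\varepsilon(f)\big)\,\mathbb E_\nu[\sigma].$$

*Proof.* Let $\Theta$ be the first time from which $\Lambda_s\le1$ holds forever. We first check that $\Theta$ is integrable. Let $a=\min\operatorname{supp}\nu$. If $Y_s\ge0.8as$, then $\Lambda_s\le e^{-0.2a^2s}/\nu([a,1.2a])$, which is at most $1$ for large $s$. Also $\mathbb P_\nu(Y_s<0.8as)\le e^{-a^2s/50}$. Hence $\mathbb E_\nu[\Theta]<\infty$.

Put $B=f^{-1/4}$. Let $\sigma'=\sigma$ if $\Lambda_\sigma\le B$. Otherwise let $\sigma'$ be the first later time with $\Lambda_s\le1$. Then
$$\mathbb E_\nu[\sigma'-\sigma]\le\varepsilon_0(f):=\mathbb E_\nu\big[\Theta\,\mathbf 1\{\sup_s\Lambda_s>B\}\big].$$
Ville's inequality gives $\mathbb P_\nu(\sup_s\Lambda_s>B)\le1/B$, so $\varepsilon_0(f)\to0$.

The function $g$ is decreasing, $\Lambda_{\sigma'}\le\Lambda_\sigma\wedge B$, and $-\ln(1-u)\le u+u^2$ for $u\le1/2$. Therefore
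$$\mathbb E_\nu[g(\Lambda_\sigma)]\le f\,\mathbb E_\nu[1-\Lambda_{\sigma'}]+f^2B^2=f\,\mathbb P_0(\sigma'=\infty)+f^{3/2}\le\frac{f\,\mathbb E_\nu[\sigma']}{\kappa(\nu)}+f^{3/2}.$$
Since $\mathbb E_\nu[\sigma]\ge1$ and $\kappa(\nu)\ge1$, we may take $\varepsilon(f)=\varepsilon_0(f)+\sqrt f$. ∎

*Proof of Theorem 2.* We may assume $\mathbb E[\tau_k]\le\kappa(\nu)/\delta$. Let $\mathbb P$ be the law in the theorem. Let $\mathbb Q$ be the law under which each margin is independently reset to zero with probability $f=e\delta$.

**Step 1: Information collected.** The arms' observation sequences are independent under both laws. With $T_i$ counting pulls up to $\tau_k$, the KL divergence of the stopped transcripts is therefore $\sum_i\mathbb E[g(\Lambda_{i,T_i})]$.

Condition on the other arms' sequences and on the algorithm's randomness. Then $T_i$ is either identically zero or a test for arm $i$. By Lemma 3, the divergence is at most
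$$e\delta\big(\kappa(\nu)^{-1}+o(1)\big)\mathbb E[\tau_k].$$

**Step 2: Information required.** Put $\xi=(k\delta)^{-1/2}$ and $E=\{\tau_k\le\xi k\}$. Markov's inequality gives $\mathbb P(E)\ge1-\kappa(\nu)\xi\to1$.

On $E$, at least a fraction $1-\xi$ of $S_{\tau_k}$ has never been pulled. Under $\mathbb Q$, each such arm is null with conditional probability $f$. FDR control at $\tau_k\wedge\lfloor\xi k\rfloor$ gives $f(1-\xi)\mathbb Q(E)\le\delta$, so $\mathbb Q(E)\le1/e+o(1)$. By data processing, the divergence is at least $1-o(1)$. Comparing with Step 1 proves the theorem. ∎

## Appendix B. Proofs of Upper Bounds

### B.1 Proof of Theorem 3

Fix an epoch $r$. Generate a table of observations for all arms in advance, independently of the ordering. Let $\mathcal E$ be the event that $|\widehat\theta_{i,s}-\theta_i|\le\sqrt{2\ell/s}$ for all $i\in A_r$ and $s\le2^r$. Then
$$\mathbb P(\mathcal E^c)\le2\cdot4^re^{-\ell}=\delta2^{-r}/4.$$
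On $\mathcal E$, every mark has the correct sign, no arm of margin zero is marked, and arm $i$ is marked once it has more than $8\ell/\theta_i^2$ observations.

We use the Chernoff bound for sampling without replacement [15]: a hypergeometric variable with mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$.

**Lemma 4.** With probability at least $1-\delta/2$, every reported set has $\mathrm{FDP}\le\delta/2$.

*Proof.* On $\mathcal E$, the set $P$ contains no null. Define every $K_{b,s}$ from the table, whether or not it is recorded. It is a function of the table and the unordered set $A_b$. Given these, its audit sample is a uniform subset of it. The same is true of the candidate $[n]$.

Consider a candidate $K$ with $\mathrm{FDP}(K)>\delta/2$. If $|K|\le q$, it cannot pass on $\mathcal E$. Otherwise, the number of nulls in its audit sample has conditional mean greater than $\delta q/2\ge8\ell$. To pass on $\mathcal E$, this number must be at most $\delta q/4$, which has probability at most $e^{-\ell}$.

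There are at most $(r+1)^2+1\le2\cdot4^r$ candidates. So epoch $r$ admits a set with $\mathrm{FDP}>\delta/2$ with probability at most $\delta2^{-r}/2$. Summing over $r$ proves the lemma. ∎

**Lemma 5.** Let $1\le x\le j\le m$ be integers, let $v\in(0,1]$, and suppose that
$$2^r\ge51200\,\ell\,\frac xjZ(v).$$
Let $b$ be the least integer with $2^b\ge\min(n,32xn/j)$. Then $b\le r$. On $\mathcal E$, outside an event of probability at most $0.04$, the bracket $A_b$ contains at least $x$ arms of $[j]$ and completes a stage $s$ such that each of its arms with $|\theta_i|\ge v$ is marked within its first $s$ observations.

*Proof.* We have $2^b\le64xn/j$ and $Z(v)\ge n$, so $b\le r$. If $A_b=[n]$, it contains $[j]$. Otherwise $|A_b\cap[j]|$ has mean at least $32x$, and it is below $x$ with probability at most $e^{-4}<0.02$.

By Markov's inequality, with probability at least $0.98$,
$$16\ell\sum_{i\in A_b}\max(|\theta_i|,v)^{-2}\le2^r.\tag{4}$$
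Let $s$ be the smaller of $2^r$ and the least power of two exceeding $8\ell/v^2$. Assume $\mathcal E$ and (4). An arm of $A_b$ with $|\theta_i|\ge v$ has $8\ell/\theta_i^2<s$, so it is marked by stage $s$, after at most $9\ell/\theta_i^2$ pulls. Every other arm needs at most $s\le16\ell/v^2$ pulls. By (4), the stage is completed within the budget. ∎

*Proof of Theorem 3.* Lemma 4 gives the first claim, and hence $\mathbb E[\sup_t\mathrm{FDP}(S_t)]\le\delta$.

Call an epoch *successful* if $P$ or a passing candidate has at least $k$ arms. We show that this has probability at least $3/4$ whenever $2^r\ge C\ell^2\mathcal H$.

**Step 1: Verifying each arm.** If $\mathcal H=\mathcal H_{\rm each}(k)$, apply Lemma 5 with $x=k$, the minimizing $j$, and $v=\theta_j$. This gives $|P|\ge k$ with the required probability.

Otherwise, put $d=\lfloor\delta m/80\rfloor+1$, $\gamma=\theta_{m+1-d}$ and $q'=q\wedge m$. We have
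$$q'/m\le\ell/d.\tag{5}$$
This is immediate if $d=1$. If $d\ge2$, it follows from $d\le\delta m/40$ and $q\le17\ell/\delta$.

If $k\le\min(q,m/2)$, apply Lemma 5 with $x=k$, $j=m+1-d\ge m/2$ and $v=\gamma$. Its hypothesis holds because (5) gives $\frac kjZ(\gamma)\le2\ell Z(\gamma)/d\le2\ell\mathcal H$. Again $|P|\ge k$. So assume from now on that $k>\min(q,m/2)$.

**Step 2: Two brackets.** Apply Lemma 5 with $(x,j,v)=(q',m,\gamma)$, which (5) permits. We obtain a bracket $A'$ that contains the first $q'$ good arms of the ordering. All its arms with $\theta_i\ge\gamma$ lie in $P$.

If $m+d\le n$, apply the lemma again with $(x,j,v)=(k,m,|\theta_{m+d}|)$. Here $v>0$ because $\mathcal H$ is finite. Call the resulting bracket $A$, and let $K$ be the candidate recorded at the stage given by the lemma. If $m+d>n$, take $A=K=[n]$. In both cases,
$$A\cap[m]\subseteq K\subseteq[m+d-1],\qquad|K|\ge k.$$
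Moreover $A'\subseteq A$, since either $k>q$, or $k>m/2$ and $A=[n]$.

**Step 3: The audit passes.** Call arm $i$ *borderline* if $m+1-d<i<m+d$. There are at most $2(d-1)\le\delta m/40$ such arms, and every other arm of $K\cap A'$ lies in $P$.

If $m\le q$, then $A'=A=[n]$ and the audit sample has at least $m$ arms. Hence $K$ passes.

If $m>q$, the audit sample has $q$ arms. It lies in the prefix of the ordering that ends at the $q$th good arm, and this prefix lies in $A'$. A fixed good arm belongs to the prefix with probability $q/m$, and a fixed null arm with probability $q/(m+1)$. So the prefix contains at most $\delta q/40$ borderline arms in expectation, and more than $\delta q/4$ with probability at most $0.1$.

Altogether, the epoch fails with probability at most $0.04+0.04+0.1+\delta/8<1/4$.

**Step 4: Summing over epochs.** The condition $2^r\ge C\ell^2\mathcal H$ holds for all $r\ge r_0$, for some $r_0$ with $2^{r_0}=O(\mathcal H\log^2(\mathcal H/\delta))$. Successes in different epochs are independent, and epoch $r$ makes at most $(r+1)2^r$ pulls. Thus
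$$\mathbb E[\tau_k]\le\sum_{r\ge1}4^{-(r-r_0)_+}(r+1)2^r=O(r_02^{r_0})=O\big(\mathcal H\log^3(\mathcal H/\delta)\big).\qquad∎$$

### B.2 Proof of Theorem 4

**Step 1: A test valid for all nulls.** Choose a test $\sigma$ with $\mathbb E_\nu[\sigma]/\mathbb P_0(\sigma=\infty)\le\kappa(\nu)+\eta$. Let $\widetilde\sigma$ run $\sigma$ repeatedly on fresh observations until a run ends with the cumulative sum of all observations positive. Let $R$ be the number of runs started. Then $\mathbb E_0[R]\le1/\mathbb P_0(\sigma=\infty)<\infty$.

Each run starts with $Y_s\le0$, where the likelihood ratio $e^{xY_s-sx^2/2}$ of $\mathbb P_x$ to $\mathbb P_0$ is at most $1$ for $x>0$. So $\mathbb E_x[R]\le\mathbb E_0[R]$ for $x>0$. Summing over runs,
$$\mathbb E_\nu[\widetilde\sigma]\le\mathbb E_0[R]\,\mathbb E_\nu[\sigma],\qquad\beta:=\mathbb P_0(\widetilde\sigma=\infty)\ge\mathbb E_0[R]\,\mathbb P_0(\sigma=\infty).$$
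Hence $\mathbb E_\nu[\widetilde\sigma]\le(\kappa(\nu)+\eta)\beta$. The test $\widetilde\sigma$ stops only when $Y_s>0$, where the likelihood ratio is at most $1$ for $x\le0$. So every null arm passes with probability at most $1-\beta$.

**Step 2: The audit.** Draw $N=\lceil1/(e\delta\beta)\rceil$ arms uniformly with replacement, and run $\widetilde\sigma$ on each in turn with fresh observations. Report $[n]$ once all have passed, and $\emptyset$ until then. On an instance with null fraction $\phi$,
$$\mathbb E\big[\sup_t\mathrm{FDP}(S_t)\big]\le\phi(1-\beta\phi)^N\le\frac1{e\beta N}\le\delta.$$
Under $\nu$, the expected cost is $N\,\mathbb E_\nu[\widetilde\sigma]\le(\kappa(\nu)+\eta)(1/(e\delta)+1)$.

**Step 3: Equal margins.** Put
$$W_s=\gamma Y_s-s\gamma^2/2,\qquad M_s=\max_{0\le u\le s}W_u,\qquad\sigma_+=\min\{s\ge1:W_s>0\}.$$
Every test with $\mathbb E_\gamma[\sigma]<\infty$ satisfies $\mathbb E_\gamma[e^{-W_\sigma}]=\mathbb P_0(\sigma<\infty)$. Splitting the walk at its successive new maxima gives
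$$J:=\mathbb E_\gamma\sum_{s\ge0}e^{-M_s}=\mathbb E_\gamma[\sigma_+]\sum_{j\ge0}\mathbb P_0(\sigma_+<\infty)^j=\frac{\mathbb E_\gamma[\sigma_+]}{\mathbb P_0(\sigma_+=\infty)}<\infty.$$
For any such test $\sigma$, use $M_s\ge0$ before $\sigma$ and $M_s\ge\max_{\sigma\le u\le s}W_u$ from $\sigma$ onward. The strong Markov property gives $J\le\mathbb E_\gamma[\sigma]+J\,\mathbb P_0(\sigma<\infty)$. Thus $\kappa=J$, and $\sigma_+$ attains the infimum.

The Sparre Andersen–Spitzer identities [16, §XII.7] state that
$$\mathbb E_\gamma[\sigma_+]=\exp\sum_{s\ge1}\frac{\mathbb P_\gamma(W_s\le0)}s,\qquad\mathbb P_0(\sigma_+=\infty)=\exp\Big(-\sum_{s\ge1}\frac{\mathbb P_0(W_s>0)}s\Big).$$
Both numerators equal $\Phi(-\gamma\sqrt s/2)$, which gives the formula for $\kappa$. Finally, Wald's identity gives
$$\mathbb P_0(\sigma_+=\infty)=\mathbb E_\gamma[1-e^{-W_{\sigma_+}}]<\mathbb E_\gamma[W_{\sigma_+}]=\tfrac{\gamma^2}2\,\mathbb E_\gamma[\sigma_+],$$
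so $\kappa>2/\gamma^2$. ∎

### B.3 Proof of Proposition 5

For the lower bound, suppose $\mathbb E[\tau_n]<\infty$. Set the margins of a set $D$ of $j$ arms to zero. On the modified instance, FDR control implies that $\tau_n$ is finite with probability at most $n\delta/j$. By a change of measure and Jensen's inequality, that probability is at least $\exp(-\frac{\gamma^2}2\sum_{i\in D}\mathbb E[T_i])$. Take logarithms, average over $D$, and maximize over $j$ to obtain $\mathbb E[\tau_n]\ge2n\lambda/\gamma^2$.

For the upper bound, pull each arm until its walk $W_s$ reaches $\lambda$, and then report $[n]$. By Ville's inequality, a null arm reaches this level with probability at most $e^{-\lambda}$. With $j$ nulls, the FDR is thus at most $(j/n)e^{-j\lambda}\le\delta$.

On the given instance, the walk has increments $X\sim\mathcal N(\gamma^2/2,\gamma^2)$. The Gaussian mean excess $\mathbb E[X-u\mid X>u]$ decreases in $u$, so the expected overshoot is at most $\mathbb E[X\mid X>0]\le2\gamma$. By Wald's identity, each arm takes at most $2(\lambda+2\gamma)/\gamma^2$ pulls on average. ∎

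## References

[1] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020. Theorem numbers refer to arXiv:1906.06594, June 2019.

[2] H. F. Dodge and H. G. Romig. A method of sampling inspection. *Bell System Technical Journal*, 1929.

[3] K. Jamieson and L. Jain. A bandit approach to multiple testing with false discovery control. NeurIPS, 2018.

[4] Z. Xu, R. Wang and A. Ramdas. A unified framework for bandit multiple testing. NeurIPS, 2021.

[5] Z. Lin, W. Ma, Z. Ren and Y. Wei. Sample-efficient multiple testing with adaptive data collection. arXiv:2609.26651, 2026.

[6] Z. Li and W. C. Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.

[7] J. D. Storey. A direct approach to false discovery rates. *Journal of the Royal Statistical Society B*, 2002.

[8] Z. Xu, A. Solari, L. Fischer, R. de Heide, A. Ramdas and J. Goeman. Bringing closure to false discovery rate control: a general principle for multiple testing. Preprint, 2025.

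[9] L. Jain and K. Jamieson. A new perspective on pool-based active classification and false-discovery control. NeurIPS, 2019.

[10] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. SODA, 2021.

[11] M. Simchowitz, K. Jamieson and B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.

[12] G. Lorden. Nearly-optimal sequential tests for finitely many parameter values. *Annals of Statistics*, 1977.

[13] S. Christensen and T. Sohr. General optimal stopping with linear cost. *Sequential Analysis*, 2022.

[14] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[16] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.
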